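# The approximation threshold of depth-constrained spanning trees, to second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding an optimal-weight spanning tree of depth at most $k$ in an undirected, rooted, edge-weighted complete graph. Monnot obtained the differential ratio $(k-1)/k$ by cutting an unconstrained optimal tree every $k$ levels. We show that this ratio can be improved for every $k\ge2$, but only by a term of order $1/k^2$ unless $P=NP$. More precisely, we give a deterministic polynomial-time algorithm with ratio $1-1/k+\alpha/k^2$, where $\alpha>0$ is a very small absolute constant, and we prove that any constant ratio above $1-1/(k+42)$ is $NP$-hard to achieve. Both bounds hold for the differential ratio of the maximization and minimization versions, and for the standard ratio of the maximization version. We derive similar bounds for maximum-weight spanning forests of bounded radius.

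**Keywords.** Approximation algorithms, differential ratio, hop-constrained spanning tree, hardness of approximation.

## 1. Introduction

Spanning trees in which every vertex is a few hops away from a root are a basic model in network design. Under the standard ratio, their minimization version has been studied for general weights (see Kortsarz and Peleg [9]) and for metric weights (see Althaus et al. [1]). Monnot [12] places the problem in the class FGNPO of graph problems whose feasible solutions have equal size. For such problems, maximization and minimization are equivalent under the differential ratio.

For depth $k$, the algorithm of [12] computes a maximum spanning tree and attaches to the root the vertices of the best class of levels modulo $k$. This shifting procedure, in the spirit of Baker [2], has ratio $(k-1)/k$. The same ratio appears in Monnot [11] for directed graphs and in Liao and Zhang [10] for forests of radius $k-1$. The analysis is shown to be tight in [12], which leaves the following question: *is $(k-1)/k$ a limit of the algorithm or a limit of the problem?*

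The case $k=2$ contains the spanning star forest problem (see Nguyen et al. [13] and Chen et al. [4]), whose edge-weighted version is hard to approximate beyond $10/11$ (see Chakrabarty and Goel [3]). For general $k$ and arbitrary weights, we know of no published improvement of $(k-1)/k$, and of no negative result approaching it. We show that shifting is never optimal, and we determine the order of the best possible improvement, assuming $P\ne NP$.

### 1.1. Ratios and results

**Definition 1.1.** An instance $I$ of $k$-depthSTP$_r$ is an undirected complete graph on a set $V$ of $n$ vertices, with a root $r$ and non-negative integer edge weights $d$. A feasible solution is a spanning tree in which every vertex is at most $k$ edges away from $r$. When $k=f(n)$, the problem is called $f$-depthSTP$_r$.

Let $OPT(I)$ and $WOR(I)$ be the best and the worst values of a feasible solution. For the maximization version, a feasible tree $T$ has *standard ratio* $\rho$ if $d(T)\ge\rho\,OPT(I)$. It has *differential ratio* $\rho$ if
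$$d(T)\ge\rho\,OPT(I)+(1-\rho)WOR(I).$$
For the minimization version, the last inequality is reversed.

We use two facts from [12]. For maximization, a differential ratio is also a standard ratio, since $WOR(I)\ge0$. Moreover, replacing $d$ by $d_{\max}+d_{\min}-d$ exchanges the two versions and preserves differential ratios. Hence we work with maximization throughout.

**Theorem 1.2.** *There is an absolute constant $\alpha>0$ such that, for every $k\ge2$:*

*(i) $k$-depthSTP$_r$ is approximable within $1-\frac1k+\frac{\alpha}{k^2}$ by a deterministic algorithm whose running time is bounded by a polynomial independent of $k$;*

*(ii) unless $P=NP$, no polynomial-time algorithm has a constant ratio greater than $1-\frac1{k+42}$.*

*Both assertions hold for the differential ratio of either version and for the standard ratio of the maximization version.*

Since $1-\frac1{k+42}<1-\frac1k+\frac{42}{k^2}$, the threshold is $1-\frac1k+\Theta(\frac1{k^2})$ if $P\neq NP$. The degree of the polynomial in (i) is very large, and the algorithm is not intended for practical use.

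Most of the work lies in (i), where we return the best of three trees. The first beats shifting when many vertices of an optimal tree do not hang from their heaviest edge. The second beats shifting when an optimal tree is far from the maximum spanning tree. In the remaining case, the third, obtained by linear programming, halves the error bound of shifting.

Section 2 introduces the two parameters that separate these cases. Section 3 proves (i). Section 4 proves (ii) and treats forests of bounded radius. Section 5 lists some open questions.

## 2. Gains, costs and chains

Let $V'=V\setminus\{r\}$, and let $T_0$ be the star centered at $r$. Every spanning tree $T$ is oriented away from $r$, and $p_T(v)$ is the father of $v$. An *arc* is an ordered pair $(u,v)$ with $v\in V'$ and $u\neq v$. To *attach* $v$ to $u$ means to make $u$ its father.

We fix a maximum spanning tree $T^*$, computed by Kruskal's algorithm with a fixed order on the edges. We write $p(v)$, $\ell(v)$ and $\mathrm{dist}(u,v)$ for the father, the depth and the distance (in edges) in $T^*$.

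**Definition 2.1.** The *cost* of an arc is $c(u,v)=\max_{w\ne v}d(w,v)-d(u,v)\ge0$. We set $h_v=c(r,v)$ and $M=\sum_{v\in V'}h_v$. The *gain* of a spanning tree is
$$g(T)=d(T)-d(T_0)=M-c(T).$$

Attaching $v$ to $r$ decreases the gain by at most $h_v$.

**Definition 2.2.** An arc $(u,v)$ is a *root arc* if $u=r$. Otherwise, it is a *down arc* if $u=p(v)$, an *up arc* if $v=p(u)$, and a *foreign arc* in the remaining case. With $x^+=\max(x,0)$, we set
$$s(u,v)=\begin{cases}h_v&\text{for a foreign arc,}\\ (h_v-h_u)^+&\text{for an up arc,}\\ 0&\text{otherwise.}\end{cases}$$
A *chain* of a spanning tree $T$ is a maximal directed path $x_0,\dots,x_m$ of $T$ in $V'$ consisting of up arcs, where $m=0$ is allowed.

Only one up arc can leave a vertex, so the chains of $T$ partition $V'$. If $p_T(x_0)=p(x_0)$, then $m=0$. Every other chain is entered by a root arc or a foreign arc.

For the analysis, we fix an optimal tree $O$ of depth at most $k$ and set
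$$G=g(O),\qquad \Delta=c(O),\qquad X=s(O).$$
Then $G\ge0$, $M=G+\Delta$, $g(T^*)\ge G$ and $c(T^*)\le\Delta$. The algorithms do not need to know $G$, $\Delta$ or $X$.

## 3. The algorithm

### 3.1. Regrafting the leaves

Shifting turns the vertices just above the cut into leaves, which are then free to choose a new father. Recall that $T^*$ contains a heaviest edge incident to each vertex.

**[Regraft]**

*input:* an instance $I$; *output:* a feasible tree $sol_1$.

1. For each residue $i$ modulo $k$, start from $T^*$ and do the following.
   - Attach to $r$ every $v\in V'$ with $\ell(v)\equiv i$.
   - For every $v\in V'$ with $\ell(v)\equiv i-1$ and $c(p(v),v)>0$, choose a son $w$ of $v$ in $T^*$ with $c(w,v)=0$, and attach $v$ to $w$.
2. Return the best of these $k$ trees.

**Lemma 3.1.** $G-g(sol_1)\le (G-\Delta)/k$.

*Proof.* The first operation gives a tree of depth at most $k$. The second moves leaves below vertices of depth 1, so the tree remains feasible.

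A vertex $v$ contributes $0$ to the gain of one of the $k$ trees and $h_v$ to the gain of another. In the remaining $k-2$ trees it keeps its father. Hence the gains add up to $(k-2)g(T^*)+M\ge(k-1)G+\Delta$. ∎

### 3.2. Looking for an unbalanced tree

For a spanning tree $T$ and $u\in V'$, let $a_T(u)$ be the sum of $h_v$ over the sons $v$ of $u$. The *imbalance* of $T$ is
$$J(T)=\sum_{u\in V'}(h_u-a_T(u))^+.$$
Since $\sum_{u\in V'}a_T(u)\le M$, we also have $\sum_{u\in V'}(a_T(u)-h_u)^+\le J(T)$. Consequently, for every $B\subseteq V'$,
$$\Big|\sum_{u\in B}(a_T(u)-h_u)\Big|\le J(T).\tag{3.1}$$
The sum of $(h_v-h_u)^+$ over the sons $v$ of $u$ is at most $(a_T(u)-h_u)^+$, and therefore
$$\sum_{(u,v)\in T,\ u\ne r}(h_v-h_u)^+\le J(T).\tag{3.2}$$

**Lemma 3.2.** *Any spanning tree $T$ can be transformed in polynomial time into a feasible tree of gain at least $g(T)-\frac{M-J(T)}{k-1}$.*

*Proof.* Partition $V'$ according to the depth in $T$ modulo $k-1$, and choose one class. For each $u$ in this class, attach $u$ to $r$ if $h_u\le a_T(u)$; otherwise, attach all its sons to $r$.

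A vertex of depth greater than $k$ in $T$ has a member of the class among its $k-1$ nearest proper ancestors. Thus its new depth is at most $k$. Over the $k-1$ choices of the class, the losses add up to at most $\sum_u\min(h_u,a_T(u))=M-J(T)$. ∎

We next show that two very different spanning trees yield a tree of large imbalance.

**[Unbalance]**

*input:* an instance $I$; *output:* a feasible tree $sol_2$.

1. Using Edmonds' arborescence algorithm [5], compute a spanning tree $T'$ maximizing $g(T')+\frac{s(T')}{65(k-1)}$. Let $Y$ be the sum of $s$ over its foreign arcs.
2. Find a set $B\subseteq V'$, stable in $T^*$, such that the set $E_B$ of foreign arcs of $T'$ with both ends in $B$ satisfies $s(E_B)\ge Y/16$.
3. Forget the orientation of $E_B$. Extend it to a spanning tree $T''$ by Kruskal's algorithm, with the order used for $T^*$.
4. Apply Lemma 3.2 to $T^*$, $T'$ and $T''$, and return the best result.

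To carry out step 2, give each vertex an independent fair bit, and put $v\in V'$ in $B$ when $v$ has bit 1 and $p(v)$ has bit 0. This set is stable in $T^*$. The ends of a foreign arc are non-adjacent in $T^*$, so both belong to $B$ with probability at least $1/16$. The method of conditional expectations makes the step deterministic.

**Lemma 3.3.** $G-g(sol_2)\le (G+\Delta-X/65)/(k-1)$.

*Proof.* The tree $T''$ has maximum weight among the spanning trees containing $E_B$, so $g(T'')\ge g(T')$. Its edges lie in $T^*\cup E_B$, since any edge outside $T^*$ closes a cycle with edges preceding it in the order.

For a spanning tree $T$, set
$$D(T)=\sum_{v\in V'}h_v\,|\{v,p_T(v)\}\cap B|=\sum_{u\in B}(h_u+a_T(u)).$$
By (3.1), $D(T'')-D(T^*)\le J(T'')+J(T^*)$. We now bound this difference from below, one chain of $T''$ at a time.

A vertex that keeps its father contributes nothing. The remaining chains are exactly those entered by an edge of $E_B$. Let $x_0,\dots,x_m$ be one of them, and put $b_i=|\{x_i,p(x_i)\}\cap B|$. Since $B$ is stable, $b_i\in\{0,1\}$. The contribution of the chain is
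$$2h_{x_0}-b_mh_{x_m}+\sum_{i=1}^m b_{i-1}(h_{x_i}-h_{x_{i-1}})\ \ge\ h_{x_0}-\sum_{i=1}^m(1-b_{i-1})(h_{x_i}-h_{x_{i-1}}),$$
which is at least $h_{x_0}-\sum_{i=1}^m(h_{x_i}-h_{x_{i-1}})^+$.

Let $Y''$ be the sum of $h$ over the heads of the edges of $E_B$, as oriented in $T''$. Summing over the chains and using (3.2), we get
$$Y''\le J(T^*)+2J(T'').$$
If an arc $(u,v)\in E_B$ is reversed in $T''$, we use $h_v\le h_u+(h_v-h_u)^+$. Inequality (3.2) for $T'$ then gives $Y/16\le Y''+J(T')$.

Let $J$ be the largest imbalance of the three trees. We have shown that $Y\le64J$. Using (3.2) again, $s(T')\le Y+J(T')\le65J$. All three trees have gain at least $g(T')$, so Lemma 3.2 and the choice of $T'$ yield
$$g(sol_2)\ge g(T')+\frac{s(T')/65-M}{k-1}\ge G+\frac{X/65-M}{k-1}.\qquad∎$$

### 3.3. Covering by routes

It remains to handle the case where both $\Delta$ and $X$ are small. For any fixed $\varepsilon\in(0,1)$, we construct a feasible tree of cost $O_\varepsilon(\Delta)+\varepsilon X$, with constants independent of $k$.

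Choose successively a positive multiple $K$ of 4, a positive integer $H$ and a rational $\eta\in(0,1/2]$ such that, with $\theta=2^{-K/4}$,
$$4\theta\le\varepsilon/6,\qquad K/H\le\varepsilon/6,\qquad K2^{H-1}\eta\le\varepsilon/6.\tag{3.3}$$

In this subsection, ancestors and descendants of a vertex refer to $T^*$ and include the vertex itself. The lowest common ancestor of $u$ and $v$ is $u\wedge v$. For an ancestor $a\in V'$ of $x$, let $c(x\nearrow a)$ be the total cost of the up arcs from $x$ to $a$.

We define $\mathrm{top}(x)$ for $x\in V'$ by increasing depth. If $p(x)\ne r$ and $c(x\nearrow\mathrm{top}(p(x)))\le\eta h_x$, set $\mathrm{top}(x)=\mathrm{top}(p(x))$. Otherwise set $\mathrm{top}(x)=x$, and call $x$ a *top*. The vertices having the same top form a subtree of $T^*$, called a *zone*. By construction,
$$c(x\nearrow\mathrm{top}(x))\le\eta h_x\quad\text{for every }x\in V',\tag{3.4}$$
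$$c(x\nearrow\mathrm{top}(p(x)))>\eta h_x\quad\text{for every top }x\text{ with }p(x)\ne r.\tag{3.5}$$

For $x\in V'$ and $1\le j\le k$, the *region* $R(x,j)$ is the set of descendants $v$ of $\mathrm{top}(x)$ with $j+\mathrm{dist}(x,v)\le k$. Suppose that a set of arcs contains $T^*$, the up arcs from $x$ to its top, and a path of at most $j$ arcs from $r$ to $x$. Then it reaches every $v\in R(x,j)$ from $r$ within $j+\mathrm{dist}(x,v)\le k$ arcs.

Regions share a classical property of balls in trees (see Tamir [15]).

**Lemma 3.4.** *Let $V_v=\{w\in V':\ell(w)\le\ell(v)\}$.*

*(i) For each $v\in V'$, the sets $R\cap V_v$, where $R$ is a region containing $v$, are totally ordered by inclusion.*

*(ii) Given non-negative prices on a list of regions and a fractional cover of $U\subseteq V'$ by these regions, an integral cover of no greater price can be found in polynomial time.*

*Proof.* For (i), let $v\in R(x,j)$ and $a=x\wedge v$. The vertex $a$ belongs to the zone of $x$. Every descendant $w\in V_v$ of $a$ lies in $R(x,j)$, since $\mathrm{dist}(x,w)\le\mathrm{dist}(x,v)$.

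Furthermore, a vertex $w\in V_v$ lies in $R(x,j)$ if and only if it is a descendant of $\mathrm{top}(x)$ and
$$\ell(w)-2\ell(v\wedge w)\le k-j-\ell(x).\tag{3.6}$$
Indeed, for a descendant of $a$, the left side is at most $\ell(v)-2\ell(a)=\mathrm{dist}(x,v)-\ell(x)$, so (3.6) holds. For any other $w$, we have $x\wedge w=v\wedge w$, and (3.6) is the inequality defining the region.

Now consider two regions containing $v$. If they have the same top, their traces on $V_v$ are nested by (3.6). Otherwise, the top of one of them, say $R(x,j)$, is a proper ancestor of the other top. Both $a$ and this second top are ancestors of $v$, and the path from $a$ to $\mathrm{top}(x)$ stays in one zone. Hence the second top is a descendant of $a$, and the trace of the second region is contained in $R(x,j)$.

For (ii), we use the following theorem (see Fulkerson et al. [6]). If a 0/1 matrix $A$ has no square submatrix of odd order with exactly two ones in each row and column, then the vertices of $\{x\ge0:Ax\ge\mathbf 1\}$ are integral.

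Such a submatrix of the vertex-region incidence matrix would contain the incidence matrix of a cycle of length at least 3. Let $v$ be a deepest vertex of this cycle. Each of the two regions of the cycle containing $v$ then contains a vertex of $V_v$ missed by the other, contradicting (i). Thus a basic optimal solution of the covering program is integral. ∎

**Definition 3.5.** A *route* is a sequence of arcs $\sigma=((u_1,x_1),\dots,(u_m,x_m))$ with $1\le m\le H$ and $u_1=r$ such that, setting $j_1=1$, we have for all $i<m$
$$u_{i+1}\in R(x_i,j_i),\qquad j_{i+1}:=j_i+\mathrm{dist}(x_i,u_{i+1})+1\le k.$$
We write $|\sigma|=m$, $x_\sigma=x_m$, $h_\sigma=h_{x_m}$, $R_\sigma=R(x_m,j_m)$ and $c_\sigma=c(u_m,x_m)+\eta h_\sigma$. Deleting the last arc of $\sigma$ gives $\sigma^-$, possibly the empty sequence $\emptyset$. The notation $\sigma\succeq\tau$ means that $\tau$ is a prefix of $\sigma$, possibly equal to it.

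To *buy* $\sigma$ means to take its last arc and the up arcs from $x_\sigma$ to its top. By (3.4), this costs at most $c_\sigma$. Once $T^*$ is taken and all non-empty prefixes of $\sigma$ are bought, every vertex of $R_\sigma$ is reached from $r$ within $k$ arcs.

There are at most $n^{2H}$ routes. We consider the following linear program, with non-negative variables $y_\sigma$ and $z_{v,\sigma}$ (for $v\in R_\sigma$), and with $y_\emptyset=1$:
$$\begin{aligned}
\text{minimize }\ &\Phi=\sum_\sigma y_\sigma\big(K2^{|\sigma|-1}c_\sigma+4\theta h_\sigma\big)\\
\text{subject to }\ &y_\sigma\le y_{\sigma^-}&&\text{for every route }\sigma,\\
&\textstyle\sum_\sigma z_{v,\sigma}=1&&\text{for every }v\in V',\\
&\textstyle\sum_{\sigma\succeq\tau}z_{v,\sigma}\le y_\tau&&\text{for every }v\in V'\text{ and every route }\tau.
\end{aligned}\tag{3.7}$$
The constraints are those of the group Steiner relaxation of Garg, Konjevod and Ravi [7], written on the tree of routes. The sampling used below is a variant of their rounding (see also Rothvoß [14] for its use on directed paths).

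**Lemma 3.6.** *The optimum of (3.7) is at most $(K2^{H-1}+1/\eta)\Delta+\varepsilon X$.*

*Proof.* Call an arc a *jump* if it is a root arc, a foreign arc, or an up arc whose tail is a top. Let $Z$ be the set of heads of the jumps of $O$, and let $N=\sum_{x\in Z}h_x$. We first show that
$$N\le2X+\Delta/\eta.\tag{3.8}$$

A chain of $O$ entered by a down arc does not meet $Z$. Let $x_0,\dots,x_m$ be any other chain, and put $S=\sum_{i=1}^m(h_{x_i}-h_{x_{i-1}})^+$. Let $t_1,\dots,t_q$ be the tops among $x_0,\dots,x_{m-1}$, in this order. The members of $Z$ on the chain are $x_0,p(t_1),\dots,p(t_q)$.

For $i<q$ we have $\mathrm{top}(p(t_i))=t_{i+1}$, so (3.5) gives
$$h_{p(t_i)}\le(h_{p(t_i)}-h_{t_i})^++c(t_i\nearrow t_{i+1})/\eta.$$
If $q\ge1$, we also have $h_{p(t_q)}\le h_{x_0}+S$. Hence the chain contributes at most $2h_{x_0}+2S+c(x_0\nearrow x_m)/\eta$ to $N$.

Here $S$ is the sum of $s$ over the arcs of the chain. Moreover, $h_{x_0}$ is the $s$-value of the entering arc if that arc is foreign, and its cost if it is a root arc. Since $2\le1/\eta$, summing over the chains proves (3.8).

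Next, classify the vertices $x\in Z$ by the number of jumps on the path of $O$ from $r$ to $x$, modulo $H$. Some class has total $h$-value at most $N/H$. Attach its vertices to $r$. The resulting tree $O'$ is feasible, and each of its paths from $r$ contains at most $H$ jumps.

After a jump with head $x$, and until the next jump, such a path follows a simple path of $T^*$. It first goes up inside the zone of $x$, and then goes down. Therefore, for each $x\in Z$, the jumps on the path of $O'$ from $r$ to $x$ form a route $\sigma(x)$, whose numbers $j_i$ are depths in $O'$. Every $v\in V'$ belongs to $R_{\sigma(x)}$, where $x$ is the last vertex of $Z$ on its path.

Setting the corresponding variables to 1 and the others to 0 gives a feasible solution. The new root arcs are last arcs only of routes of length 1. Thus, by (3.3),
$$\Phi\le K2^{H-1}(\Delta+\eta N)+KN/H+4\theta N\le K2^{H-1}\Delta+\varepsilon N/2,$$
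and (3.8) completes the proof. ∎

**[Routes]**

*input:* an instance $I$; *output:* a feasible tree $sol_3$.

1. Solve (3.7), and discard the routes with $y_\sigma=0$.
2. Start with one copy of the empty sequence. Each copy of a sequence $\tau$ performs independent trials for each route $\sigma$ with $\sigma^-=\tau$: $K$ trials if $\tau=\emptyset$, and two otherwise. A trial creates a copy of $\sigma$ with probability $y_\sigma/y_\tau$. Call a route *active* if it has a copy.
3. Take the arcs of $T^*$ and buy all active routes. Let $U$ be the set of vertices of $V'$ lying in the region of no active route.
4. Compute a cheapest cover of $U$ by regions $R_\sigma$, with prices $h_\sigma$. For each $\sigma$ in this cover, take $(r,x_\sigma)$ and the up arcs from $x_\sigma$ to its top.
5. Return a breadth-first tree from $r$ in the set of arcs taken.

Every vertex is reached within $k$ arcs, so $sol_3$ is feasible.

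**Lemma 3.7.** *The algorithm [Routes] can be derandomized in polynomial time so that $c(sol_3)\le C\Delta+\varepsilon X$, where $C=1+K2^{H-1}+1/\eta$.*

*Proof.* The expected number of copies of $\sigma$ is $K2^{|\sigma|-1}y_\sigma$, which bounds the cost of the routes bought. The main point is to bound the cost of step 4.

For $v\in V'$, sort the routes with $v\in R_\sigma$ by increasing $R_\sigma\cap V_v$, using Lemma 3.4(i). Split this list at a median for the weights $z_{v,\sigma}$, keeping the median route in both parts. We obtain an initial part $\mathcal A_v$ and a final part $\mathcal B_v$, each of weight at least $1/2$, such that
$$R_\sigma\cap V_v\subseteq R_\tau\qquad\text{for all }\sigma\in\mathcal A_v,\ \tau\in\mathcal B_v.\tag{3.9}$$

*The set $\mathcal B_v$ contains no active route with probability at most $\theta$.* To see this, put
$$\varphi(\tau)=\sum_{\sigma\in\mathcal B_v,\ \sigma\succeq\tau}z_{v,\sigma}\le y_\tau.$$
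We claim that, with probability at least $\varphi(\tau)/(2y_\tau)$, a given copy of a route $\tau$ or one of the copies descending from it is a copy of a member of $\mathcal B_v$. This is clear if $\tau\in\mathcal B_v$. Otherwise, by downward induction on $|\tau|$, the probability of failure is at most
$$\prod_{\sigma:\,\sigma^-=\tau}\Big(1-\frac{\varphi(\sigma)}{2y_\tau}\Big)^2\le e^{-\varphi(\tau)/y_\tau}\le1-\frac{\varphi(\tau)}{2y_\tau}.$$
For the empty sequence, the same computation with $K$ trials gives a failure probability of at most $e^{-K\varphi(\emptyset)/2}\le e^{-K/4}\le\theta$.

*The set $U$ has a cheap fractional cover.* For each route $\sigma$ belonging to some $\mathcal A_v$, fix a deepest such vertex $v(\sigma)$. Call $\sigma$ *exposed* if $\mathcal B_{v(\sigma)}$ contains no active route. The other routes are never exposed. Each route is exposed with probability at most $\theta$.

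If $v\in U$, then every $\sigma\in\mathcal A_v$ is exposed. Indeed, $v\in R_\sigma\cap V_{v(\sigma)}$, so by (3.9) an active member of $\mathcal B_{v(\sigma)}$ would cover $v$. Since $y_\sigma\ge z_{v,\sigma}$, the weights $2y_\sigma$ on the exposed routes form a fractional cover of $U$.

Each route chosen in step 4 adds arcs of cost at most $(1+\eta)h_\sigma\le2h_\sigma$. As costs are non-negative, Lemma 3.4(ii) gives $c(sol_3)\le c(T^*)+\Psi$, where
$$\Psi=\sum_\sigma(\text{number of copies of }\sigma)\,c_\sigma+4\sum_{\sigma\text{ exposed}}y_\sigma h_\sigma.$$
The estimates above show that $\mathbb E[\Psi]\le\Phi$.

*Derandomization.* Arrange all potential trials in a rooted tree of size $O(K2^Hn^{2H})$, with one independent coin per trial. A copy exists exactly when all the coins on its path succeed. After some coins have been fixed, the probability that a copy exists is a product along its path. The probability that $\mathcal B_v$ contains no active route is computed bottom-up in this tree.

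Hence conditional expectations of $\Psi$ are computable in polynomial time, and we can fix the coins one by one so that $\Psi\le\Phi$. We conclude with Lemma 3.6 and $c(T^*)\le\Delta$. ∎

### 3.4. The best of the three trees

Fix $\varepsilon=1/780$, let $C$ be the constant of Lemma 3.7, and set $\alpha=1/(4C)$. Let $SOL$ be the heaviest of $sol_1$, $sol_2$ and $sol_3$.

**Theorem 3.8.** *For every $k\ge2$, with $\rho=1-\frac1k+\frac\alpha{k^2}$,*
$$d(SOL)\ge\rho\,OPT(I)+(1-\rho)\,d(T_0).$$

*Proof.* We must show that $G-g(SOL)\le G/k-\alpha G/k^2$.

- If $\Delta\ge\alpha G/k$, this follows from Lemma 3.1.
- If $\Delta<\alpha G/k$ and $X\ge195G/k$, Lemma 3.3 gives
$$G-g(sol_2)\le\frac{G+G/k-3G/k}{k-1}=\frac Gk-\frac G{k(k-1)}.$$
- If $\Delta<\alpha G/k$ and $X<195G/k$, Lemma 3.7 gives
$$G-g(sol_3)\le c(sol_3)\le\frac G{4k}+\frac G{4k}\le\frac Gk-\frac G{k^2}.$$

Since $\alpha\le1$, each of these bounds suffices. ∎

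The star is feasible, so $d(T_0)\ge WOR(I)$. We may assume $k<n$, since otherwise $T^*$ is optimal, and the constants $K$, $H$, $\eta$ do not depend on $k$. This proves Theorem 1.2(i), even when $k$ is part of the input.

## 4. The negative result

We prove a stronger form of Theorem 1.2(ii), in which the depth may grow with $n$. We use the following theorem of Håstad [8]. For every $\xi>0$, given a CNF formula with three distinct variables per clause, it is $NP$-hard to distinguish between the case where the formula is satisfiable and the case where no assignment satisfies more than a fraction $7/8+\xi$ of its clauses.

**Theorem 4.1.** *Let $f$ be a polynomial-time computable integer function with $2\le f(n)\le n/2$ for all large $n$, and let $\varepsilon\in(0,1)$. Unless $P=NP$, Max $f$-depthSTP$_r$ has no polynomial-time algorithm with standard ratio $1-\frac{1-\varepsilon}{f(n)+42}$.*

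*Proof.* Fix $\xi<\varepsilon/16$. Consider a formula with $\nu$ variables and $m$ clauses, in which the variable $x$ occurs $o_x$ times. By repeating all clauses equally often, we may assume that $m$ is large, that $\nu\le\xi m$, and that $o_x\ge2$ for all $x$. Put $b_x=4o_x\ge8$, so that $\sum_xb_x=12m$.

Let $n=2(2\nu+m+1)$ and $k=f(n)$. The instance consists of:

- a path $r=s_0,s_1,\dots,s_{k-2}$ with edges of weight $m$, whose last vertex is called the *hub*;
- for each variable, two literal vertices $x$ and $\bar x$, joined to each other with weight $2b_x$ and each joined to the hub with weight $b_x$;
- for each clause, a vertex joined to its three literals with weight 8;
- additional vertices, up to a total of $n$.

All other edges have weight 0. By Kruskal's algorithm, a forest on the hub, the literals and the clauses weighs at most $3\sum_xb_x+8m=44m$.

Suppose that the formula is satisfiable. Take the path, attach each true literal to the hub and each false literal to its complement. Attach each clause to one of its true literals, and the additional vertices to $r$. This tree has depth $k$ and weight $(k-2)m+44m=(k+42)m$.

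Suppose now that no assignment satisfies more than $(7/8+\xi)m$ clauses. We show that every feasible tree $T$ satisfies
$$d(T)\le(k+41+16\xi)m.\tag{4.1}$$
If $T$ misses an edge of the path, then $d(T)\le(k-3)m+44m$. So assume that $T$ contains the path, which puts the hub at depth $k-2$.

Call a variable *regular* if one of its literals is a son of the hub and the father of the other literal. Declare the former literal true. The latter has depth $k$, and so has no son. The edges from $x$ and $\bar x$ to their fathers weigh $3b_x$ in total if $x$ is regular, and at most $2b_x+8$ otherwise. Let $\beta$ be the sum of $b_x$ over the irregular variables.

Let $m'$ be the number of clauses joined to their father by an edge of weight 8. Each of them contains a true literal or an irregular variable, and at most $\beta/4$ clauses contain an irregular variable. Giving random values to the irregular variables therefore satisfies at least $m'-\beta/8$ clauses in expectation. Hence $8m'\le(7+8\xi)m+\beta$, and
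$$d(T)\le(k-2)m+(36m-\beta+8\nu)+(7+8\xi)m+\beta.$$
This proves (4.1). On a satisfiable formula, an algorithm with the stated ratio returns weight at least $(k+41+\varepsilon)m$, so it distinguishes the two cases. ∎

Taking $f$ constant and using the two facts recalled in Section 1.1, we obtain Theorem 1.2(ii). Adding a large constant to all weights preserves differential ratios. The differential bound therefore also holds for metric instances, and for instances with $d_{\max}\le t\,d_{\min}$ for any fixed $t>1$.

### 4.1. Forests of bounded radius

In the spanning $q$-tree forest problem, we look for a maximum-weight spanning forest in which each tree has a center at most $q$ edges away from all its vertices. Liao and Zhang [10] obtained the standard ratio $q/(q+1)$.

**Corollary 4.2.** *In undirected graphs with non-negative weights, the spanning $q$-tree forest problem is approximable within the standard ratio $\frac q{q+1}+\frac\alpha{(q+1)^2}$ for every $q\ge1$. For $q\ge2$, no constant ratio above $1-\frac1{q+42}$ is achievable in polynomial time unless $P=NP$.*

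*Proof.* For the first assertion, add a root, give weight 0 to all missing edges, and apply Theorem 3.8 with $k=q+1$.

For the second, take the graph of positive-weight edges built in Theorem 4.1 with $k=q+1\ge3$, and delete $r$. Glue $L$ copies of this graph at $s_1$. If the formula is satisfiable, there is a tree of radius at most $q$, centered at $s_1$, with weight $L(q+42)m$.

In the negative case, orient a feasible forest away from its centers. The father of $s_1$, if it exists, lies in one copy, which contributes at most $(q+42)m$. In any other copy, restrict the forest to that copy and attach its roots, including $s_1$, to $r$. This gives a tree of depth at most $k$ and adds the weight $m$ of the edge $rs_1$. By (4.1), this copy contributes at most $(q+41+16\xi)m$.

The ratio between the two cases is thus at most $1-\frac{(1-1/L)(1-16\xi)}{q+42}$. It remains to take $L$ large and $\xi$ small. ∎

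## 5. Conclusion

If $P\ne NP$, the best polynomial-time differential ratio for undirected spanning trees of depth $k$ is $1-1/k+\Theta(1/k^2)$. In particular, the error $1/k$ of shifting is optimal up to a factor $1+O(1/k)$.

Two questions remain. First, we have not optimized the constants $\alpha$ and 42, and we do not know whether the coefficient of $1/k^2$ has a limit. Second, the negative result extends to the directed problem of [11] by taking symmetric weights, whereas our algorithm uses exchange properties of undirected spanning trees. We do not know whether an improvement of order $1/k^2$ is also possible for arborescences.
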